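# Lower bounds for optimal transport domain adaptation with a linear Monge mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the target features of a domain adaptation problem are the image of the source features under a linear Monge mapping of $\mathbb R^d$. Flamary, Lounici and Ferrari showed that a Lipschitz predictor can then be transferred from $n$ target samples with excess risk $O(d/\sqrt n)$. This is the cost of estimating the whole mapping. One might expect a single label to be cheaper, since linear predictors transfer at the rate $\sqrt{d/n}$. We prove three lower bounds against this expectation. Under the subexponential Learning with Errors assumption, no polynomial-time procedure improves on $d/\sqrt n$ by more than a factor $\log^2d$. Unconditionally, no procedure that uses the source predictor as a black box improves on it by more than a constant. Finally, no procedure of any kind does better than $d^{3/2}/n$ when $d\le n\le cd^2$. All three bounds hold for well-conditioned sub-Gaussian features and noiseless binary labels, even if the target sample is labeled.

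## 1 Introduction

By the theorem of Brenier (1991), a symmetric positive definite matrix transports any distribution with finite variance optimally onto its image. Such a linear Monge mapping is determined by two covariance matrices, so it is easy to estimate. We ask whether anything is lost by relying on this estimate when the goal is to predict a label.

**Estimation of transport mappings.** Hütter and Rigollet (2021) obtained minimax rates for smooth mappings. Balakrishnan, Manole and Wasserman (2025) survey later work, including the linear case, and Balakrishnan (2026) proves lower bounds for estimating a transport mapping that need not be optimal. These results measure an error in $\mathbb R^d$. They do not determine the difficulty of predicting one scalar function of the transported point.

**Domain adaptation.** Ben-David et al. (2010) and Ben-David and Urner (2012) showed that adaptation can be impossible, or very expensive, when the two domains are weakly related. Minimax lower bounds for transfer learning appear in Hanneke and Kpotufe (2019) and Mousavi Kalan et al. (2020), and Dong, Liu and Mao (2025) bound the risk through the posterior uncertainty of a target label. Our setting is much more favorable to the learner. The source labeling rule is given, and the only unknown needed for prediction is an identifiable matrix.

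**Optimal transport domain adaptation (OTDA).** Courty et al. (2017) proposed to transfer a predictor along an estimated Monge mapping. Covariance alignment (Sun, Feng and Saenko, 2016) is a close relative. Flamary, Lounici and Ferrari (2019), hereafter FLF, analyzed the linear case. Their approach has been extended to learned representations (Struckmeier et al., 2023) and multivariate signals (Gnassounou et al., 2024).

Under the eigenvalue assumption of FLF, effective ranks are of order $d$ and their adaptation term is $d/\sqrt n$. It becomes small only when $n\gg d^2$. Yet they also show that the matrix is accurate in operator norm once $n\gg d$, which suffices for linear predictors. To our knowledge, it was not known whether a better procedure could transfer every Lipschitz predictor from $O(d)$ samples.

**Contributions.**

- We give an explicit source distribution on which every polynomial-time procedure has excess risk of order at least $d/(\sqrt n\log^2d)$, under a standard lattice assumption.
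- We prove that $d/\sqrt n$ is optimal up to a constant among procedures that access the source through samples and evaluations of its predictor, even exponentially many.
- We prove that every procedure needs order $d^{3/2}$ target samples at unit margin, even with unlimited computation and exact knowledge of the source.

**Organization of the paper.** Section 2 states the two bounds that match the rate of FLF. Section 3 treats arbitrary procedures. The proofs are in Section 5.

**Definitions and notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, and $\varphi$ for that of $\mathcal N(0,1)$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences. The dimension $d$ is always sufficiently large.

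## 2 Optimality of linear Monge mapping estimation

**The adaptation problem.** A distribution $\mathcal P_s$ of $(X,Y)\in\mathbb R^d\times\{-1,1\}$ is a *regular source with margin $\delta$* if the following hold.

1. The covariance of $X$ has its eigenvalues in $[1/2,2]$.
2. For a fixed, sufficiently small absolute constant $c_0>0$,
$$\mathbb P(|\langle\alpha,X\rangle|>s)\le4e^{-c_0s^2}\qquad(\|\alpha\|=1,\ s>0).\tag{1}$$
3. There is a $1$-Lipschitz rule $f$ with $f(X)=\delta Y$ almost surely.

The last condition says that the two classes are at distance at least $2\delta$. The target $\mathcal P_t$ is the law of $(AX,Y)$, where $A$ is an unknown element of
$$\mathcal A=\{A=A^\top:\ \tfrac12I\preceq A\preceq2I\}.$$

Let $(X_i^t,Y_i)_{0\le i\le n}$ be independent with law $\mathcal P_t$. A *procedure*, possibly randomized, receives the labeled pairs with $i\ge1$ and the test feature $X_0^t$. It returns $\hat Y$, and its error is $\mathrm{err}=\mathbb P(\hat Y\ne Y_0)$.

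For the response $\delta Y$ and the absolute loss, the Bayes risk is zero. The excess risk of a real-valued predictor $\hat g$ therefore satisfies
$$\mathbb E\,\mathcal E_t(\hat g)=\mathbb E|\hat g(X_0^t)-\delta Y_0|\ \ge\ \delta\cdot\mathrm{err}(\operatorname{sign}\hat g).\tag{2}$$

**The known upper bound.** Let $\hat T$ be the linear Monge mapping between the empirical first and second moments of $n\ge Cd$ unlabeled samples from each domain. Theorem 1 and Proposition 1 of FLF give, with high probability,
$$\mathcal E_t(f\circ\hat T^{-1})\le C\frac d{\sqrt n}.\tag{3}$$
Thus classification succeeds when $\delta\gg d/\sqrt n$. Conversely, by (2), a constant error at margin $\delta$ gives a lower bound of order $\delta$ on the excess risk.

**Polynomial-time procedures.** We use the subexponential hardness of Learning with Errors (LWE; Regev, 2009), as stated in Assumption 2.3 of Diakonikolas, Kane and Ren (2023).

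**Assumption (LWE).** Consider decisional LWE in dimension $\ell$, with uniform secret, polynomially bounded modulus, and discrete Gaussian noise whose width is a sufficiently large constant times $\sqrt\ell$. For every $\theta\in(0,1)$, it cannot be solved with $2^{O(\ell^\theta)}$ samples and time and with advantage $2^{-O(\ell^\theta)}$.

As usual for continuous versions of LWE, we describe algorithms in real arithmetic.

**Theorem 1.** *Assume (LWE). Let $n=n(d)$ be efficiently computable, with $d\le n\le d^\kappa$ for a constant $\kappa$. There are explicit regular sources, one for each $d$, with margin*
$$\delta\ge c_\kappa\frac d{\sqrt n\,\log^2d},$$
*such that every polynomial-time procedure, even one designed for these sources, satisfies*
$$\limsup_{d\to\infty}\ \sup_{A\in\mathcal A}\mathrm{err}\ge\tfrac12.$$

The source is a Gaussian with a fine ripple whose sign is the label. Up to conditioning on an event of overwhelming probability, the coordinates are independent given $Y$. Half are standard Gaussian, and the others have density proportional to
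$$\varphi(v)\Big(1+\frac Y2\cos\frac{2\pi v}a\Big),\qquad a\asymp\frac{\sqrt{d/n}}{\log^2d}.\tag{4}$$
The rule $f$ is a clipped sum of cosines and takes $O(d)$ operations to evaluate.

**Black-box procedures.** A procedure has *source budget* $n_*$ if it accesses the source only through at most $n_*$ labeled source samples and $n_*$ evaluations of $f$ at adaptively chosen points. Its computation is otherwise unrestricted.

**Theorem 2.** *Let $d\le n\le e^{cd}$. For every procedure with source budget $e^{cd}$, there are a regular source with margin $\delta\ge c\,d/\sqrt n$, a corresponding rule $f$, and $A\in\mathcal A$ for which $\mathrm{err}\ge0.49$.*

### Comments

- **Statistical performance.** The predictor in (3) runs in polynomial time and evaluates $f$ once. It is therefore optimal in both classes, up to $\log^2d$ in the first and a constant in the second. Theorem 2 covers every predictor $f\circ\hat S$ in which $\hat S$ is estimated from the samples, whether or not $\hat S$ is linear.

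- **Target labels.** The upper bound uses no target labels, while the lower bounds supply all $n$ of them. In the worst case, labeling the target sample does not improve the rate.

- **Relation to lattice problems.** Continuous LWE was introduced by Bruna et al. (2021). Gupte, Vafa and Vaikuntanathan (2022) reduced LWE to it at small frequencies, and Song, Zadik and Bruna (2021) used it to show that periodic neurons are hard to learn. The new obstacle here is that the target covariance itself reveals the secret matrix, and depends on it nonlinearly. The reduction must reproduce this covariance without knowing the secret, while keeping the source fixed and the mapping symmetric.

- **The predictor class.** We assume Lipschitz continuity, which is the property FLF use to bound the adaptation term. Our results do not exclude faster rates under further smoothness.

## 3 Domain adaptation lower bound for arbitrary procedures

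An unrestricted procedure could search for the matrix that best aligns the target sample with the fine structure of the source. The next result shows that it still cannot reach the rate $\sqrt{d/n}$.

**Theorem 3.** *Let $d\le n\le cd^2$. There is a regular source with margin*
$$\delta\ge c\,\frac{d^{3/2}}n$$
*such that every procedure, even one that knows this source exactly, satisfies $\sup_{A\in\mathcal A}\mathrm{err}\ge0.49$.*

In particular, when $d\ll n\ll d^{3/2}$, the mapping is consistently estimated in operator norm and the distance between the classes tends to infinity, yet prediction remains close to guessing.

The exponent comes from a count. Each sample carries fine structure on one random block of $k$ coordinates. If $k$ is a small multiple of $d^2/n$, each block is visited too rarely to determine the corresponding rows of $A^{-1}$. Every coordinate in the block of the test point then remains uncertain at scale $\sqrt{d/n}$. An error-correcting code turns this into an uncertain label at margin $\sqrt{kd/n}\asymp d^{3/2}/n$.

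## 4 Conclusion

At unit margin, the linear Monge estimator adapts from $O(d^2)$ target samples. We have shown that black-box procedures need order $d^2$ samples, that polynomial-time procedures need order $d^2/\log^4d$ under (LWE), and that all procedures need order $d^{3/2}$. We have not determined the exact exponent for unrestricted procedures, which lies between $3/2$ and $2$.

## References

- S. Balakrishnan (2026). The fundamental limits of valid transport map estimation. arXiv:2606.30574.
- S. Balakrishnan, T. Manole, L. Wasserman (2025). Statistical inference for optimal transport maps: recent advances and perspectives. arXiv:2506.19025.
- S. Ben-David, T. Lu, T. Luu, D. Pál (2010). Impossibility theorems for domain adaptation. AISTATS.
- S. Ben-David, R. Urner (2012). On the hardness of domain adaptation and the utility of unlabeled target samples. ALT.
- Z. Brakerski, N. Döttling (2020). Hardness of LWE on general entropic distributions. Eurocrypt.
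- Y. Brenier (1991). Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math.
- J. Bruna, O. Regev, M. J. Song, Y. Tang (2021). Continuous LWE. STOC.
- N. Courty, R. Flamary, D. Tuia, A. Rakotomamonjy (2017). Optimal transport for domain adaptation. IEEE TPAMI.
- I. Diakonikolas, D. Kane, L. Ren (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. arXiv:2302.06512.
- Z. Dong, Z. Liu, Y. Mao (2025). On the hardness of unsupervised domain adaptation: optimal learners and information-theoretic perspective. arXiv:2507.06552.
- R. Flamary, K. Lounici, A. Ferrari (2019). Concentration bounds for linear Monge mapping estimation and optimal transport domain adaptation. arXiv:1905.10155.
- T. Gnassounou et al. (2024). Multi-source and test-time domain adaptation on multivariate signals using spatio-temporal Monge alignment. arXiv:2407.14303.
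- A. Gupte, N. Vafa, V. Vaikuntanathan (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS.
- S. Hanneke, S. Kpotufe (2019). On the value of target data in transfer learning. NeurIPS.
- J.-C. Hütter, P. Rigollet (2021). Minimax estimation of smooth optimal transport maps. Ann. Statist.
- R. Impagliazzo, L. Levin, M. Luby (1989). Pseudo-random generation from one-way functions. STOC.
- D. Kim, D. Lee, J. Seo, Y. Song (2023). Toward practical lattice-based proof of knowledge from Hint-MLWE. Crypto.
- S. M. Mousavi Kalan, Z. Fabian, A. S. Avestimehr, M. Soltanolkotabi (2020). Minimax lower bounds for transfer learning with linear and one-hidden layer neural networks. NeurIPS.
- C. Peikert (2010). An efficient and parallel Gaussian sampler for lattices. Crypto.
- C.-E. Pfister (1981). On the symmetry of the Gibbs states in two dimensional lattice systems. Comm. Math. Phys.
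- O. Regev (2009). On lattices, learning with errors, random linear codes, and cryptography. J. ACM.
- M. J. Song, I. Zadik, J. Bruna (2021). On the cryptographic hardness of learning single periodic neurons. NeurIPS.
- O. Struckmeier et al. (2023). Learning representations that are closed-form Monge mapping optimal with application to domain adaptation. arXiv:2305.07500.
- B. Sun, J. Feng, K. Saenko (2016). Return of frustratingly easy domain adaptation. AAAI.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## 5 Proofs

We use two standard facts (see Vershynin, 2018). For $N\ge p$, the singular values of a standard Gaussian $p\times N$ matrix are within $\sqrt p+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$. A $p\times N$ matrix with independent centered columns satisfying (1) has norm at most $C\sqrt{N+p}$ with probability at least $1-2e^{-(N+p)}$.

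We take $d=2p$ or $d=3p$ as convenient. Other dimensions follow by appending independent Gaussian coordinates, which $A$ fixes and $f$ ignores.

### 5.1 Proof of Theorem 1

Let $d=2p$ and $N=n+1$. Since a procedure can discard samples, we may replace $n$ by $4n$ and assume $N\ge8p$. A quantity is *negligible* if it is $p^{-\omega(1)}$. Constants implicit in $\asymp$ may depend on $\kappa$.

#### 5.1.1 The hard problem

The following is Proposition 2.4 of Diakonikolas, Kane and Ren (2023), with their parameter $k=\lceil\log p\rceil$ and noise width $k^{-2}$, after rescaling.

**Lemma 1.** *Assume (LWE). There are $\gamma\asymp\log p$ and $\beta\asymp1/\log p$ with the following property. Let $s$ be uniform on the unit sphere of $\mathbb R^p$, and let $w_i\sim\mathcal N(0,I_p)$ and $e_i\sim\mathcal N(0,\beta^2)$, all independent. No polynomial-time algorithm distinguishes with inverse-polynomial advantage the pairs*
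$$(w_i,\ \gamma\langle s,w_i\rangle+e_i\bmod1)$$
*from pairs whose second entries are independent and uniform on $[0,1)$.*

We need a matrix version with a Gaussian secret. Put
$$\tau^2=\frac{\gamma^2-1/100}p,\qquad\psi_y(t)=1+\frac y2\cos(2\pi t).$$

**Lemma 2.** *Assume (LWE). Let $G,S,E,U$ be independent, where $G$ is standard Gaussian of size $p\times N$, $S$ is $p\times p$ with independent $\mathcal N(0,\tau^2)$ entries, and $E,U$ are $p\times N$ with independent entries of densities $\psi_1$ and $1$ on $[0,1)$. No polynomial-time algorithm distinguishes $(G,SG+E\bmod1)$ from $(G,U)$ with constant advantage.*

*Proof.* We first turn an instance of Lemma 1 into one row. Draw $r\ge0$ with $r^2\sim\tau^2\chi_p^2$. Except with probability $2e^{-cp/\gamma^4}$, we have $0\le\gamma^2-r^2\le1/50$. With fresh standard Gaussian vectors $w_i'$, set
$$g_i=(r/\gamma)w_i+\sqrt{1-r^2/\gamma^2}\,w_i'.$$
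Given $(r,s)$, the vector $g_i$ is standard Gaussian and
$$\gamma\langle s,w_i\rangle+e_i=\langle rs,g_i\rangle+e_i',$$
where $e_i'$ is centered Gaussian, independent of $g_i$, with variance $\beta_1^2=\gamma^2-r^2+\beta^2\le1/40$.

Add independent noise modulo one with density $1+\frac12e^{2\pi^2\beta_1^2}\cos(2\pi t)$, which is nonnegative. Multiplying Fourier coefficients shows that the total noise has density $\psi_1$, whatever $(r,s)$ is. Also $rs\sim\mathcal N(0,\tau^2I)$. Uniform responses remain uniform and independent under these operations.

For $p$ rows, replace the rows of $SG+E$ by uniform rows one at a time. Given $G$, every row other than the one being replaced can be simulated. This loses a factor $p$ in the advantage. ∎

#### 5.1.2 Simulating the target covariance

For $\Theta\in\mathbb R^{p\times p}$ with $\|\Theta\|\le1/100$, define
$$H=\begin{pmatrix}0&\Theta^\top\\\Theta&0\end{pmatrix},\qquad A=(I+H)^{-1}\in\mathcal A.$$
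Let $\Pi$ be the projection on the last $p$ coordinates. Call a law of $(\Theta,Z)$ *ideal* if $\|\Theta\|\le1/100$ and, given $\Theta$, the $N$ columns of $Z$ are independent $\mathcal N(0,A^2-\Pi/4)$.

The next lemma produces $Z$ while leaving a Gaussian part of $\Theta$ undecided. Its individual steps use Gaussian decompositions familiar from LWE with linear hints (Brakerski and Döttling, 2020; Kim et al., 2023). We iterate them to obtain a nonlinear function of $\Theta$.

**Lemma 3.** *There are $\sigma\asymp1/(\sqrt N\log(Np))$ and a polynomial-time sampler of $(\Theta_0,Z)$ with the following property. If $\Theta_1$ is independent of this pair and has independent $\mathcal N(0,\sigma^2)$ entries, then the law of $(\Theta_0+\Theta_1,Z)$ is within $o(1)$ in total variation of an ideal law.*

*Proof.* Draw $\Theta$ with independent $\mathcal N(0,z^2)$ entries, where $z=1/(300\sqrt N)$, and form $H$ as above. Then $\|\Theta\|\le1/100$ except with negligible probability. Put
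$$K=10H,\qquad m=\lceil\log(Np)\rceil,\qquad\eta^2=\frac1{4m}.$$
On the closed complex unit disc, the function
$$(1+\zeta/10)^{-2}-\frac14-\eta^2\sum_{j=0}^{m-1}\zeta^{2j}$$
stays within $1/2$ of $3/4$. It thus has an analytic square root $\sum_j\lambda_j\zeta^j$ with real coefficients, and Cauchy's estimate gives $|\lambda_j|\le2$.

Let $G_*,G_0,\dots,G_{m-1}$ be independent standard Gaussian $2p\times N$ matrices. Define
$$Z_m=\lambda_mG_*,\qquad Z_j=\lambda_jG_*+KZ_{j+1}+\eta G_j\quad(j=m-1,\dots,0).\tag{5}$$
Given $\Theta$ with $\|K\|\le1/10$, the columns of $Z_0$ are independent centered Gaussians with covariance
$$\Big(\sum_{j=0}^m\lambda_jK^j\Big)^2+\eta^2\sum_{j=0}^{m-1}K^{2j}=A^2-\frac14I+O(10^{-m}),$$
the error being in operator norm. Obtain $Z$ by adding independent $\mathcal N(0,1/4)$ noise to the entries of the first $p$ rows of $Z_0$. By Pinsker's inequality, its conditional law is within $C\sqrt{Np}\,10^{-m}=o(1)$ of the ideal one. Summing a geometric series in (5) also shows that $\max_j\|Z_j\|\le10\sqrt N$ except with negligible probability.

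We now run (5) using only noisy copies of $K$. Let $\rho=\eta/(10\sqrt N)$ and $\hat K_j=K+\rho\Gamma_j$ for $0\le j<m$, with independent standard Gaussian matrices $\Gamma_j$. Replace $KZ_{j+1}+\eta G_j$ by
$$\hat K_jZ_{j+1}+G_j\big(\eta^2I_N-\rho^2Z_{j+1}^\top Z_{j+1}\big)^{1/2}.$$
Given $\Theta$, $G_*$ and the earlier steps, the two expressions have the same law whenever $\|Z_{j+1}\|\le10\sqrt N$. If this bound fails, stop and output a fresh standard Gaussian matrix. The law of $(\Theta,Z)$ changes negligibly, and $Z$ has full row rank almost surely.

The matrices $\hat K_j$ reveal each entry of $\Theta$ exactly $2m$ times, with independent Gaussian noise of variance $\rho^2/100$. Let $\Theta_0$ be the conditional mean of $\Theta$ given these matrices. The residual $\Theta-\Theta_0$ has independent $\mathcal N(0,\sigma^2)$ entries, where
$$\sigma^{-2}=z^{-2}+200m/\rho^2\asymp m^2N.$$
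It is independent of the $\hat K_j$ and of the other randomness used, hence of $(\Theta_0,Z)$. It can therefore be replaced by any independent copy. ∎

#### 5.1.3 The source

Set
$$a=\frac\sigma{4\tau}\asymp\frac{\sqrt{p/n}}{\log^2p}.$$
Note that $e^{-c/a^2}$ is negligible. Let $\mathcal Q$ be the following law of $X=(u,v)$ and $Y$. The label is uniform, $u\sim\mathcal N(0,I_p)$ is independent of the rest, and given $Y=y$ the coordinates of $v$ are independent with density proportional to $\varphi(\cdot)\psi_y(\cdot/a)$.

Using the Gaussian characteristic function, we find that up to negligible errors this density has normalizing constant $1$ and variance $1$, and $\mathbb E[\cos(2\pi v_l/a)\mid Y]=Y/4$. Define
$$f_0(x)=\frac a{2\pi\sqrt p}\sum_{l=1}^p\cos\frac{2\pi v_l}a,\qquad\delta=\frac{a\sqrt p}{16\pi}\asymp\frac d{\sqrt n\log^2d}.$$
The function $f_0$ is $1$-Lipschitz. By Hoeffding's inequality, $Yf_0(X)\ge\delta$ with probability at least $1-e^{-cp}$. Let $\mathcal P_s$ be $\mathcal Q$ conditioned on this event, and let $f$ be $f_0$ clipped to $[-\delta,\delta]$.

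Under $\mathcal Q$ and given $Y$, the coordinates are independent and symmetric with densities at most $2\varphi$. Hence $X$ is sub-Gaussian with an absolute constant. The conditioning at most doubles tail probabilities and changes the covariance negligibly. So $\mathcal P_s$ is regular with margin $\delta$.

If $(w,t)=A(u,v)$, then $v=t+\Theta w$. Under $\mathcal Q$, the target feature given $Y=y$ therefore has density
$$\varphi_{A^2}(w,t)\prod_{l=1}^p\psi_y\Big(\frac{(t+\Theta w)_l}a\Big),\tag{6}$$
up to a negligible relative error. Passing from $\mathcal Q$ to $\mathcal P_s$ changes the law of $N$ samples negligibly.

#### 5.1.4 The reduction

Suppose that a polynomial-time procedure has $\sup_A\mathrm{err}\le1/2-\varepsilon$ for some $\varepsilon>0$ and all large $d$. Let $(G,B)$ be an instance of Lemma 2. We build a labeled target sample from it.

**Matching the design.** Draw $(\Theta_0,Z)$ by Lemma 3. Append $p$ fresh standard Gaussian rows below $G$ to obtain $\bar G$. Let $L$ and $L_0$ be the lower triangular Cholesky factors of $ZZ^\top$ and $\bar G\bar G^\top$, and put
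$$Z'=LL_0^{-1}\bar G.$$
Write the columns of $Z'$ as $(w_i,t_i^0)$ for $0\le i\le n$, and let $W$ have columns $w_i$. By triangularity, $W=RG$, where $R$ is the upper left $p\times p$ block of $LL_0^{-1}$.

The least singular value of $R$ is at least that of the first $p$ rows of $Z$, divided by $\|G\|$. Since $N\ge8p$, Lemma 3 shows that it is at least $1/4$ with probability $1-o(1)$. If it is smaller, we answer at random. Otherwise, draw a $p\times p$ matrix $S'$ with independent rows of law $\mathcal N(0,\sigma^2R^\top R-a^2\tau^2I)$ and compute
$$D=(\Theta_0W+S'G)/a+B\pmod1.$$

**Adding the ripple.** Draw independent uniform labels $Y_0,\dots,Y_n$. We use Gaussian rounding, as in Peikert (2010). Independently for each $l$ and $i$, draw
$$t_{li}\in a\Big(\mathbb Z-D_{li}+\frac{1-Y_i}4\Big)\tag{7}$$
with probability proportional to $\varphi_{1/4}(t_{li}-t_{li}^0)$. This takes polynomial time up to a negligible truncation. Run the procedure on the features $(w_i,t_i)$ and the labels $Y_1,\dots,Y_n$, and accept if it returns $Y_0$.

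**The uniform case.** If $B=U$, the cosets in (7) are uniform and independent of the labels and of $Z'$. The procedure's input is then independent of $Y_0$, so we accept with probability $1/2$.

**The planted case.** Suppose $B=SG+E\bmod1$. For the analysis, define
$$\Theta_1=(aS+S')R^{-1},\qquad\Theta=\Theta_0+\Theta_1.$$
Given $(\Theta_0,Z,\bar G)$, the entries of $\Theta_1$ are independent $\mathcal N(0,\sigma^2)$. On the event where we answered at random, let $\Theta_1$ be a fresh matrix with this law. Then $\Theta_1$, $(\Theta_0,Z)$, $\bar G$ and $E$ are mutually independent.

By Lemma 3, the law of $(\Theta,Z)$ is within $o(1)$ of an ideal law. The matrix $L_0^{-1}\bar G$ is uniform among matrices with orthonormal rows and is independent of $(\Theta,Z)$. An ideal law is invariant under right multiplication of $Z$ by an orthogonal matrix, so the passage from $Z$ to $Z'$ preserves it. At a cost $o(1)$, we may thus treat $(\Theta,Z')$ as ideal. Moreover, $\Theta W=\Theta_0W+aSG+S'G$ gives
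$$D=\Theta W/a+E\pmod1.$$

Condition on $\Theta$, $Z'$ and the labels. By (7), the residues $(t_{li}+(\Theta w_i)_l)/a\bmod1$ are independent with densities $\psi_{Y_i}$. Poisson summation gives, uniformly in $x$,
$$a\sum_{j\in\mathbb Z}\varphi_{1/4}(x+aj)=1+O\big(e^{-\pi^2/(2a^2)}\big).$$
Hence the $t_{li}$ are independent and, up to a negligible relative error, have densities
$$t\longmapsto\varphi_{1/4}(t-t_{li}^0)\,\psi_{Y_i}\Big(\frac{t+(\Theta w_i)_l}a\Big).$$
Integrating out $t_i^0$ turns the covariance $A^2-\Pi/4$ into $A^2$ and yields (6).

The constructed sample is therefore within $o(1)$ of a true target sample for $\mathcal P_s$ with a random $A\in\mathcal A$. We accept with probability at least $1/2+\varepsilon-o(1)$, contradicting Lemma 2. ∎

### 5.2 Perturbation argument

Theorems 2 and 3 use a different family of mappings:
$$A_\Theta=\begin{pmatrix}I&0\\-\Theta&I\end{pmatrix}\begin{pmatrix}I&-\Theta^\top\\0&I\end{pmatrix},\qquad A_\Theta^{-1}=\begin{pmatrix}I+\Theta^\top\Theta&\Theta^\top\\\Theta&I\end{pmatrix}.$$
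These matrices are positive definite with determinant one, and $A_\Theta\in\mathcal A$ if $\|\Theta\|\le1/4$. The relation $(w,t)=A_\Theta(u,v)$ reads
$$w=u-\Theta^\top v,\qquad v=t+\Theta w.$$
Let $n\ge p$, and draw $\Theta$ with independent $\mathcal N(0,1/(144n))$ entries. Then $\|\Theta\|\le1/4$ with probability at least $1-2e^{-p/2}$.

From now on, $a=\epsilon\sqrt{p/n}$ for a sufficiently small absolute constant $\epsilon>0$. For $1\le k\le p$, the Gilbert–Varshamov bound gives a linear binary code $\mathcal C\subset\{0,1\}^k$ with at least $2^{k/2}$ words and minimum Hamming distance at least $k/10$. Given a block $\mathsf I$ of $k$ coordinates, we also view the words as vectors of $\mathbb R^p$ supported on $\mathsf I$.

**Lemma 4.** *Let $(u_i,v_i)_{0\le i\le n}$ be independent of each other and of $\Theta$, each being standard Gaussian conditioned on $v_i\in D_i$. Assume that they are centered and satisfy (1), and that:*

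- *$D_0$ is invariant under translation by $\pm a\omega$ for all $\omega\in\mathcal C$;*
- *apart from at most $p/2$ exceptional indices, each $D_i$ with $i\ge1$ is invariant under all translations supported on $\mathsf I$.*

*Let $Z$ have columns $(w_i,t_i)=A_\Theta(u_i,v_i)$. Let $\Omega(Z)\subset\mathbb R^k$ depend measurably on $Z$, with pairwise disjoint translates $\Omega(Z)+a\omega$, $\omega\in\mathcal C$. Then*
$$\mathbb P\big(v_{0,\mathsf I}\in\Omega(Z)\big)\le e^{-k/5}+Ce^{-cp}.$$

*Proof.* We perturb $\Theta$ in two opposite directions so that first-order terms cancel, as in the proof of the Mermin–Wagner theorem by Pfister (1981). The joint density of $(\Theta,Z)$ is proportional to
$$e^{-\Psi(\Theta)}\prod_{i=0}^n\mathbf 1\{t_i+\Theta w_i\in D_i\},\qquad\Psi(\Theta)=72n\|\Theta\|_F^2+\tfrac12\|A_\Theta^{-1}Z\|_F^2.\tag{8}$$

Let $w^\perp$ be the component of $w_0$ orthogonal to the exceptional $w_i$, and put
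$$\mathcal G=\{\|\Theta\|\le1/4,\ \ \|Z\|\le C\sqrt n,\ \ \|w^\perp\|^2\ge p/4\}.$$
Given $\Theta$, $v_0$ and the other samples, $w^\perp$ is a shifted standard Gaussian in dimension at least $p/2$. Together with the matrix norm bounds, this gives $\mathbb P(\mathcal G)\ge1-Ce^{-cp}$.

Work on $\mathcal G$. Let $\|\Delta\|_F\le1$ and $B(s)=A_{\Theta+s\Delta}^{-1}$ for $|s|\le1$. Then $\|B\|\le C$ and $\|B'\|_F\le C\|\Delta\|_F$, while $B''=\operatorname{diag}(2\Delta^\top\Delta,0)$ has trace norm $2\|\Delta\|_F^2$. Thus
$$\frac{d^2}{ds^2}\Psi(\Theta+s\Delta)=144n\|\Delta\|_F^2+\|B'Z\|_F^2+\operatorname{tr}(B''ZZ^\top B)\le2C_1n\|\Delta\|_F^2,$$
where $C_1$ does not depend on $\epsilon$. The inequality of arithmetic and geometric means gives
$$e^{-\Psi(\Theta+\Delta)}+e^{-\Psi(\Theta-\Delta)}\ge2e^{-C_1n\|\Delta\|_F^2}e^{-\Psi(\Theta)}.\tag{9}$$

For $\omega\in\mathcal C$, take $\Delta_\omega=a\omega(w^\perp)^\top/\|w^\perp\|^2$. On $\mathcal G$ we have $\|\Delta_\omega\|_F^2\le4\epsilon^2k/n$. For small $\epsilon$, this is at most $1$ and $C_1n\|\Delta_\omega\|_F^2\le k/10$.

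Since $\Delta_\omega$ depends only on $Z$, the maps $(\Theta,Z)\mapsto(\Theta\pm\Delta_\omega,Z)$ preserve Lebesgue measure. They move $v_0$ by $\pm a\omega$, fix the exceptional $v_i$, and move the other $v_i$ only on $\mathsf I$. So they preserve every indicator in (8). Integrating (9) over $F=\mathcal G\cap\{v_{0,\mathsf I}\in\Omega\}$ gives
$$\mathbb P(v_{0,\mathsf I}\in\Omega+a\omega)+\mathbb P(v_{0,\mathsf I}\in\Omega-a\omega)\ge2e^{-k/10}\,\mathbb P(F).$$
The sets $\Omega+a\omega$ are disjoint, and hence so are the sets $\Omega-a\omega$. Summing over $\omega$ yields $\mathbb P(F)\le e^{k/10}2^{-k/2}\le e^{-k/5}$. ∎

### 5.3 Proof of Theorem 2

**The source.** Let $d=2p$, $M=\lceil e^d\rceil$ and $\delta=a\sqrt p/7\asymp d/\sqrt n$. Draw independent standard Gaussian points $x_1,\dots,x_M$ and independent uniform signs $\chi_1,\dots,\chi_M$. Let $\mathcal P_s$ be uniform on the pairs $(x_j,\chi_j)$, and set
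$$f(x)=\sum_{j=1}^M\chi_j\,(\delta-\|x-x_j\|)_+.$$

By a volume bound, every ball of radius $2\delta$ has Gaussian measure at most $(C\epsilon)^d\le e^{-4d}$. With probability $1-o(1)$, the points are therefore more than $2\delta$ apart. In that case $f$ is $1$-Lipschitz and $f(x_j)=\delta\chi_j$.

Also with probability $1-o(1)$, the empirical covariance has its eigenvalues in $[1/2,2]$ and $\max_j\|x_j\|\le3\sqrt d$. By the Vapnik–Chervonenkis inequality, with the same probability every half-space has empirical measure within $e^{-d/3}$ of its Gaussian measure. The tail in (1) then vanishes for $s>3\sqrt d$, and is otherwise at most $2e^{-s^2/2}+2e^{-d/3}\le4e^{-s^2/27}$. So the source is regular with margin $\delta$ with probability $1-o(1)$.

**Removing the oracle.** Use the random mapping $A_\Theta$ of Section 5.2. Let $n_*=e^{c'd}$ bound both $n$ and the source budget, where $c'>0$ is small. Except with probability $O(n_*^2/M)$, all source and target samples come from distinct indices $j$. Condition on such a choice of indices.

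As in the usual proofs of query lower bounds, consider a second run of the procedure with a modified oracle. It keeps only the terms of $f$ that belong to the source sample. This run depends only on the source sample, $Z$, the labels $Y_1,\dots,Y_n$ and internal randomness. Its output is independent of $Y_0$, so its error is $1/2$.

The two runs agree unless a query of the second run falls within $\delta$ of an unsampled point or of the preimage of a target feature. The unsampled points are independent of the queries, so the first event has probability at most $n_*Me^{-4d}$.

For the second event, fix a query and a target index, which by symmetry plays the role of $0$ in Lemma 4. Condition on the labels, the source sample and the internal randomness, all of which are independent of $(\Theta,Z)$. Apply the lemma with $k=p$, every $D_i=\mathbb R^p$, and $\Omega$ the ball of radius $\delta$ around the last $p$ coordinates of the query. Its translates are disjoint because $2\delta<a\sqrt{p/10}$. A union bound gives probability at most $Cn_*^2e^{-cp}$, which is $o(1)$ for small $c'$.

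The average error of the true run is thus $1/2-o(1)$. Discarding the events that the source is not regular or $A_\Theta\notin\mathcal A$ costs $o(1)$. Some admissible instance therefore has error at least $0.49$. ∎

### 5.4 Proof of Theorem 3

**The source.** Let $d=3p$, $k=\lfloor p^2/(8n)\rfloor$ and $q=\lfloor p/k\rfloor$. By taking the constant in $n\le cd^2$ small, we can make $k$ exceed any prescribed constant. Since $n\ge3p$, we have $q\ge24$, and also $q\ge p/(2k)\ge4n/p$.

Choose disjoint blocks $\mathsf I_1,\dots,\mathsf I_q\subset\{1,\dots,p\}$ of size $k$. For $\omega\in\mathcal C$, define the cell
$$V_\omega=a\big(\omega+2\mathbb Z^k+[-\tfrac14,\tfrac14]^k\big).$$
Distinct cells are at distance at least $(a/2)\sqrt{k/10}$. Moreover, $V_\omega\pm a\omega'=V_{\omega\oplus\omega'}$, where $\oplus$ is addition modulo two.

Given a coloring $\chi:\mathcal C\to\{-1,1\}$, generate $X=(u,v,\xi)$ and $Y$ as follows.

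1. Draw $J$ uniformly from $\{1,\dots,q\}$.
2. Draw a standard Gaussian $(u,v)$ conditioned on $v_{\mathsf I_J}\in\bigcup_{\omega\in\mathcal C}V_\omega$. Let $\omega$ be the word of its cell.
3. Let $\xi\in\mathbb R^p$ vanish on $\mathsf I_J$ and have independent uniform signs elsewhere.
4. Set $Y=\chi(\omega)$.

Two points with different $J$ are at distance at least $\sqrt{2k}$. Two points with the same $J$ and different labels lie in different cells. By Lipschitz extension, the source has margin
$$\delta=\frac a4\sqrt{\frac k{10}}\asymp\frac{d^{3/2}}n.$$

Given $(J,\omega)$, all coordinates are independent and symmetric. As $a\to0$, the Gaussian mass of $a(b+2\mathbb Z+[-\frac14,\frac14])$ tends to $1/4$ for $b\in\{0,1\}$, and the conditional variance tends to $1$. For small $\epsilon$, each constrained coordinate thus has density at most $5\varphi$ and variance in $[1/2,2]$. The coordinates of $\xi$ have variance between $1-1/q$ and $1$. Hence the source is regular, and (1) also holds conditionally on $J$ and on $(J,\omega)$.

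**The cell cannot be recovered.** Use the mapping $\operatorname{diag}(A_\Theta,I_p)$, with $\Theta$ random as in Section 5.2. Give the learner
$$\mathcal D=\big(Z,\ (J_i,\xi_i)_{0\le i\le n},\ (\omega_i)_{1\le i\le n}\big).$$
Together with $\chi$, this determines the input of any procedure. The joint law of $(\mathcal D,\omega_0)$ does not depend on $\chi$.

The number of $i\ge1$ with $J_i=J_0$ is binomial with mean $n/q\le p/4$. It is at most $p/2$ except with probability $e^{-p/12}$. On this event, condition on all of $\mathcal D$ except $Z$, and apply Lemma 4 with $\mathsf I=\mathsf I_{J_0}$ and
$$D_0=\Big\{v:\ v_{\mathsf I}\in\bigcup_{\omega\in\mathcal C}V_\omega\Big\},\qquad D_i=\{v:\ v_{\mathsf I_{J_i}}\in V_{\omega_i}\}\quad(i\ge1).$$
The set $D_0$ has the required invariance because the code is linear. The exceptional indices are those with $J_i=J_0$. For any decoder $\hat\omega(\mathcal D)$, the choice $\Omega=V_{\hat\omega}$ gives
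$$\mathbb P(\hat\omega=\omega_0)\le e^{-k/5}+Ce^{-cp}\le10^{-4}$$
once $k$ and $p$ are large enough. Writing $\pi_\omega=\mathbb P(\omega_0=\omega\mid\mathcal D)$, we conclude that $\mathbb E\max_\omega\pi_\omega\le10^{-4}$.

**Choosing the labels.** For a fixed coloring, the least error of a predictor based on $\mathcal D$ is
$$\frac12-\frac12\,\mathbb E\Big|\sum_\omega\chi(\omega)\pi_\omega\Big|.$$
Average over independent uniform signs $\chi(\omega)$, as in the leftover hash lemma (Impagliazzo, Levin and Luby, 1989). The Cauchy–Schwarz inequality gives
$$\mathbb E_\chi\mathbb E\Big|\sum_\omega\chi(\omega)\pi_\omega\Big|\le\Big(\mathbb E\sum_\omega\pi_\omega^2\Big)^{1/2}\le\Big(\mathbb E\max_\omega\pi_\omega\Big)^{1/2}\le10^{-2}.$$
There is therefore a single coloring for which every procedure has error at least $0.495$ on average over $\Theta$. The mapping lies in $\mathcal A$ except with probability $2e^{-p/2}$, so $\sup_{A\in\mathcal A}\mathrm{err}\ge0.49$. ∎
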